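# Sharp Limits of Merging for Multi-Stream Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model can be audited on $k$ data streams by betting against each stream and merging the $k$ wealth processes. Bharti, Pal and Sulam recently analyzed the product, average and balanced merging rules, and their bounds suggest a $k$-fold gain over the Bonferroni correction when all streams are non-null. We determine how much *any* merging rule can gain on $\pm1$-valued streams whose non-null means $\pm\epsilon$ are small. For their bettor, Online Newton Step, we find the optimal expected stopping time, including its constant. If $k=\epsilon^{-\kappa}$ with $0<\kappa<4$ and the level tends to zero slowly, Bonferroni attains this optimum even when every stream is non-null. In that case the product is strictly slower, while a test on the raw data is faster by a factor $k^{1/2+o(1)}$. We also determine the cost of closing this gap by changing the bettor. A bettor that guarantees a fraction $\rho$ of the best log-wealth on its own stream allows a speed-up of $k^{\min\{1-\rho,\,1/2\}+o(1)}$, and no more.

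## 1 Introduction

Machine learning systems are often monitored after deployment, separately for each population or site that they serve. Consider a risk score used by many clinics, each of which reports a stream of prediction errors. An auditor wants to reject, as early as the data allow,

$$H_0^{\mathrm{global}}:\ \text{the score is unbiased at every clinic.}$$

A convenient design has two layers. Each clinic bets against its own null, so that its wealth measures the local evidence. The auditor merges the wealths by a rule that is valid whichever betting strategies produced them.

Bharti, Pal and Sulam [2] studied this design with Online Newton Step (ONS) as the bettor. When all $k$ streams have mean $\epsilon$, their bound on the expected stopping time of the product rule at level $\alpha$ is

$$\mathcal O\Big(\frac{1}{k\epsilon^2}\ln\frac1\alpha+\frac1{\epsilon^2}\ln\frac1{\epsilon^2}+\frac1{k\epsilon^4}\ln\frac1{k\epsilon^4}\Big).$$

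The first term dominates as $\alpha\to0$, and it improves on Bonferroni by a factor of $k$. This motivates their balanced test, which mixes the product with the average. The second term, however, does not decrease with $k$. It matters when a small bias is shared by many streams, which is the case where pooling should help most. Can a better merging rule remove it?

We show that none can, unless $k$ is so large that two observations per stream already suffice. Our results are as follows.

- We find the optimal stopping time over all merging rules, with its constant, and a simple rule that attains it without knowing the alternative. When $\ln(1/\alpha)=o(\ln(1/\epsilon))$, Bonferroni attains it too (Theorem 4.1).
- Under the fully dense alternative the product is strictly suboptimal. For $k=1/\epsilon$ and such $\alpha\to0$, it is asymptotically more than five times slower than Bonferroni (Proposition 4.2).
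- The obstacle is shared by all no-regret bettors. We give the exact exponent in the trade-off between growth on one stream and pooling across streams (Theorem 4.3).

## 2 Problem Formulation

We observe $k$ independent streams $(Z_{i,t})_{t\ge1}$. Stream $i$ is i.i.d. in $[-1,1]$ with mean $\Delta_i$, and $H_0^{\mathrm{global}}$ states that $\Delta=0$. Independence makes the product rule valid, so assuming it enlarges the class of rules that our lower bounds cover.

A *bettor* chooses $\lambda_t\in[-1,1]$ from the past of one stream and has wealth $W_t=\prod_{j\le t}(1+\lambda_jZ_j)$. Its wealth on stream $i$ is $W_{i,t}$. A *test martingale* is a nonnegative martingale with mean at most one.

**Definition 2.1.** A *level-$\alpha$ merging rule* is a sequence of Borel sets $\mathcal R_t\subseteq[0,\infty)^k$ with two properties.

1. If $w\in\mathcal R_t$ and $w'\ge w$ coordinatewise, then $w'\in\mathcal R_t$.
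2. For all independent test martingales $M_1,\dots,M_k$, we have $P(\exists t\ge1:(M_{1,t},\dots,M_{k,t})\in\mathcal R_t)\le\alpha$.

The resulting test stops at $\tau=\min\{t\ge1:(W_{1,t},\dots,W_{k,t})\in\mathcal R_t\}$.

A rule may vary with time, treat the streams asymmetrically, and depend on all the parameters below. It need not come from a merged martingale.

Let $P_\delta$ be the law of an i.i.d. $\pm1$ stream with mean $\delta$. Our alternatives give stream $i$ the law $P_{\Delta_i}$, where $\Delta$ belongs to

$$\mathcal A=\{\Delta\in\{-\epsilon,0,\epsilon\}^k:\ \Delta_i\ne0\text{ for at least }\gamma\text{ indices}\}.$$

We measure a test by $\mathcal T(\tau)=\max_{\Delta\in\mathcal A}\mathbb E_\Delta[\tau]$.

**Additional Notation.** Write $n=\ln(1/\epsilon)$ and $\ell=\ln(1/\alpha)$. Throughout, $\epsilon\to0$, $\alpha\le1/4$, $\gamma\le k$, and

$$k=\epsilon^{-\kappa+o(1)},\qquad \gamma=\epsilon^{-\sigma+o(1)},\qquad \ell=\epsilon^{-\omega+o(1)},\qquad 0\le\omega<\sigma\le\kappa .$$

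The main case is $\omega=0$, which includes fixed $\alpha$ and every power of $\epsilon$. For one stream, put $S_t=\sum_{j\le t}Z_j$ and $L^\lambda_t=\prod_{j\le t}(1+\lambda Z_j)$. On $\pm1$ data, $L_t^\delta$ is the likelihood ratio of $P_\delta$ to $P_0$.

### 2.1 Related Work

**Merging evidence.** Vovk and Wang [14] developed merging functions for e-values, and Wang [16] characterized the admissible ones under arbitrary dependence. Products of the form $\prod_i(1-q+qW_i)$ are well known [11, 17]. Dubey and Huo [8] show that mixtures of products of likelihood ratios are first-order optimal as $\alpha\to0$, for fixed $k$ and a known alternative distribution. They also note that the balanced rule is generally suboptimal at intermediate sparsity. In our regime the cost of learning the alternative is of leading order, which changes the answer.

**Lower bounds for combined tests.** The closest lower bound that we know is due to Szabó, van der Vaart, Vuursteen and van Zanten [13]. They quantify the loss from compressing $d$-dimensional studies to real-valued statistics, and their bound gives no loss for $d=1$. Our streams are one-dimensional, and the loss comes from the validity requirement on the rule.

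**Multi-stream detection.** Detection boundaries for tests that see all the data go back to [1, 7, 10], and anytime-valid Gaussian versions appear in [12]. In that literature the maximum is optimal only for very sparse signals. The unrestricted rate $\sqrt k/(\gamma\epsilon^2)$, which we use as a benchmark, is classical.

**Testing by betting.** ONS is from [4, 9] and was used for auditing in [3]. Wang, Agrawal and Ramdas [15] prove that many bettors go bankrupt almost surely under the null. Our lower bounds exploit a quantitative form of this loss of wealth. The mixture of stopped wealth processes used for Theorem 4.3(b) is a device of Dawid et al. [5].

## 3 A Primer in Betting and Merging

Under the null, each wealth process is a test martingale. Ville's inequality states that a nonnegative supermartingale $M$ satisfies $P(\sup_{t\ge1} M_t\ge w)\le\mathbb E[M_1]/w$.

### 3.1 Betting on One Stream

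Let $c=2/(2-\ln3)\approx2.22$. ONS starts from $\lambda_1=0$ and $H_0=1$, and updates

$$g_t=\frac{Z_t}{1+\lambda_tZ_t},\qquad H_t=H_{t-1}+g_t^2,\qquad\lambda_{t+1}=\Pi_{[-1/2,1/2]}\Big(\lambda_t+\frac{c\,g_t}{H_t}\Big),$$

where $\Pi$ denotes projection. Its wealth is unchanged when the whole stream changes sign. For every sequence in $[-1,1]$ it obeys the regret bound ([4], with the constant from [2, Appendix B])

$$\ln W_t^{\mathsf{ons}}\ge\max_{|\lambda|\le1/2}\ln L_t^\lambda-2\ln(4t).\tag{1}$$

### 3.2 Standard Merging Rules

The tests of [2] reject when one of the following processes reaches $1/\alpha$:

$$W^{\mathsf{bonf}}_t=\frac1k\max_iW_{i,t},\quad W^{\mathsf{ave}}_t=\frac1k\sum_iW_{i,t},\quad W^{\mathsf{prod}}_t=\prod_iW_{i,t},\quad W_t^{\mathsf{balance}}=\frac{W_t^{\mathsf{ave}}+W_t^{\mathsf{prod}}}2 .$$

We also use the *tempered product* $W_t^{(q)}=\prod_i(1-q+qW_{i,t})$, where $q\in[0,1]$. By Ville's inequality, all five give level-$\alpha$ merging rules.

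## 4 The Limits of Merging

### 4.1 The Best Rule for ONS Wealth Processes

For $\theta\in[0,1]$ and $0<v\le u$, define

$$\psi(\theta)=\frac{2c(1-\theta)-1-\sqrt{1+4c(c-1)(1-\theta)}}4,\qquad r(u,v)=\sup_{0<\theta<1}\frac{2(1-\theta)}{\theta}\big(\theta u-v-2\psi(\theta)\big).$$

The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(1)=-1/2$. It describes how the moments of ONS wealth decay under the null (Lemma B.4). The constant $r(u,v)$ is positive and finite.

**Theorem 4.1 (Optimal merging).** *Let every stream use ONS, and set*

$$T^\star=r(\kappa-\omega,\sigma-\omega)\,\frac{\ln(1/\epsilon)}{\epsilon^2}.$$

*(a) If $2\sigma-\kappa-\omega<4$, every level-$\alpha$ merging rule has $\mathcal T(\tau)\ge(1-2\alpha-o(1))\,T^\star$.*

*(b) The tempered product with $q=\ell/k$ has $\mathcal T(\tau)\le(1+o(1))\,T^\star$. If $\ell=o(n)$, the same bound holds for the Bonferroni, average and balanced tests.*

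*(c) If $2\sigma-\kappa-\omega>4$, the tempered product with $q=\gamma\epsilon^2/(2k)$ rejects by time $2$ with probability tending to one, uniformly over $\mathcal A$.*

The proof is in Appendix A.1. Parts (a) and (b) match when $\alpha\to0$, and they are within a factor $1-2\alpha$ for fixed $\alpha$.

The lower bound rests on the following observation. After a short initial period, almost all of a bettor's expected wealth lies on paths too rare to appear among $k$ streams. Once these paths are discarded, the wealth has mean below one *even under the alternative*, and a valid rule must treat it as null evidence. For $\omega=0$ this remains true until some wealth is of order $k$, which is when Bonferroni rejects.

**Dense alternative $\gamma=k$.** By sign symmetry, $\mathcal T(\tau)$ is the expected stopping time at $\Delta=(\epsilon,\dots,\epsilon)$, the dense alternative of [2]. Take $\omega=0$. For $\kappa>4$, merging can reject after two observations. For $\kappa<4$, it needs order $\epsilon^{-2}\ln(1/\epsilon)$ observations. Thus no merging rule removes the second term of the product bound in [2] when $\kappa<4$.

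**Sparser alternatives.** The choice $q=\ell/k$ involves neither $\gamma$ nor $\epsilon$. One rule is therefore optimal at every sparsity exponent covered by part (a).

### 4.2 The Product Wealth Process

Let $r^{\mathsf{prod}}=-4\psi'(0)=2c^2/(2c-1)\approx2.86$.

**Proposition 4.2 (The product is suboptimal).** *Let every stream use ONS, and suppose that $\gamma=k$ and $\kappa-\omega<4$. The product test has*

$$\mathcal T(\tau)\ge(1-\alpha-o(1))\,r^{\mathsf{prod}}\,\frac{\ln(1/\epsilon)}{\epsilon^2}.$$

*If $\ell/n\to\infty$, so does the balanced test. Moreover, $r(u,u)<r^{\mathsf{prod}}$ for every $u>0$.*

The proof is in Appendix A.2. For example, $r(1,1)\approx0.50$. The product waits until a typical stream has recovered its early losses, whereas Bonferroni waits only for the most successful stream.

### 4.3 Changing the Bettor

For $\rho\in(0,1]$, call a bettor *$\rho$-efficient* if, for all $t$ and all sequences in $[-1,1]$,

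$$\ln W_t\ge\rho\max_{|\lambda|\le1/2}\ln L_t^\lambda-\mathrm{Reg}(t),\qquad\text{where }\mathrm{Reg}(t)=o(t).$$

The bettor may depend on $\epsilon,k,\gamma$ and $\alpha$, but the function $\mathrm{Reg}$ is fixed. No-regret bettors, such as ONS and universal portfolios, have $\rho=1$.

**Theorem 4.3 (Growth against pooling).** *Suppose that $\omega=0$ and $2\sigma-\kappa<4$. Fix $\rho\in(0,1]$ and $\zeta>0$, and set*

$$T_\rho=\frac1{\epsilon^2}\min\Big\{1,\ \frac{k^{\max\{\rho,1/2\}}}\gamma\Big\}.$$

*(a) Every $\rho$-efficient bettor, with every level-$\alpha$ merging rule, has $\mathcal T(\tau)\ge\epsilon^\zeta T_\rho/3$ for small $\epsilon$. For $\rho\le1/2$, this bound holds for every level-$\alpha$ sequential test of the raw data.*

*(b) Some $\rho$-efficient bettor with $\mathrm{Reg}(t)=2\ln(4t)+\mathcal O(1)$, with some level-$\alpha$ merging rule, has $\mathcal T(\tau)=\mathcal O(\epsilon^{-\zeta}T_\rho)$.*

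The proof is in Appendix A.3.

**Dense alternative $\gamma=k$.** The best speed-up over $\epsilon^{-2}$ is $k^{\min\{1-\rho,1/2\}+o(1)}$. No-regret bettors gain no power of $k$. Matching the exponent of the best unrestricted test requires giving up half of the single-stream growth guarantee, and giving up half is enough. Table 1 summarizes this case.

**Sparser alternatives.** Unrestricted tests gain polynomially once $\gamma$ exceeds $\sqrt k$ by a polynomial factor. For $\rho>1/2$, merging moves this threshold to $k^\rho$.

**Table 1.** Leading-order stopping times for $\gamma=k=\epsilon^{-\kappa}$, with $0<\kappa<4$, $\alpha\to0$ and $\ell=o(n)$.

| Bettor | Rule | Expected stopping time |
|---|---|---|
| ONS | product | at least $2.86\,\epsilon^{-2}\ln(1/\epsilon)$ |
| ONS | Bonferroni, average, balanced | $r(\kappa,\kappa)\,\epsilon^{-2}\ln(1/\epsilon)$ |
| ONS | best merging rule | $r(\kappa,\kappa)\,\epsilon^{-2}\ln(1/\epsilon)$ |
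| best $\rho$-efficient | best merging rule | $\epsilon^{-2+o(1)}k^{-\min\{1-\rho,1/2\}}$ |
| none | best test of the raw data | $\epsilon^{-2+o(1)}k^{-1/2}$ |

## 5 Conclusion

For weak signals, the best way to merge ONS wealths is a tempered product, and at moderate levels Bonferroni is just as good. Outside the range where two observations suffice, a polynomial gain from pooling requires a bettor with a weaker guarantee on its own stream.

The lower bounds concern rules that act on current wealths and are valid for all independent test martingales. They do not cover rules that use entire wealth paths, or rules calibrated to one bettor's null distribution. The matching upper bounds are proved for $\pm1$ streams, and the boundary $2\sigma-\kappa-\omega=4$ is left open. Our results are asymptotic in $\epsilon$ and require $\omega<\sigma$. They are therefore consistent with the guarantees of [2] as $\alpha\to0$ for fixed $k$ and $\epsilon$, and with the simulations reported there.

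## References

1. Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
2. B. Bharti, A. Pal, J. Sulam. Global sequential testing for multi-stream auditing. arXiv:2602.21479, 2026.
3. B. Chugg, S. Cortes-Gomez, B. Wilder, A. Ramdas. Auditing fairness by betting. *NeurIPS*, 2023.
4. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
5. A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.
6. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
7. D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.
8. P. Dubey, X. Huo. Pooling sequential evidence across hypotheses: rate-optimal multiple testing at a fixed horizon. arXiv:2609.27465, 2026.
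9. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
10. Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.
11. J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
12. M. F. Pérez-Ortiz, R. M. Castro, I. V. Stoepker. Anytime-valid tests for sparse anomalies. Preprint, 2025.
13. B. Szabó, A. van der Vaart, L. Vuursteen, H. van Zanten. Optimal testing using combined test statistics across independent studies. arXiv:2310.19541, 2023.
14. V. Vovk, R. Wang. E-values: calibration, combination, and applications. *Annals of Statistics*, 2021.
15. H. Wang, S. Agrawal, A. Ramdas. Almost sure null bankruptcy of testing-by-betting strategies. arXiv:2602.08888, 2026.
16. R. Wang. The only admissible way of merging arbitrary e-values. *Biometrika*, 2025.
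17. Y. Xie, D. Siegmund. Sequential multi-sensor change-point detection. *Annals of Statistics*, 2013.

## A Proofs

**Setting and Notation.** The letter $C$ denotes positive constants that do not depend on $\epsilon$ or on time. Inequalities are asserted for all sufficiently small $\epsilon$.

For the lower bounds, put $p=\min\{1,2\gamma/k\}$. Draw the $\Delta_i$ independently, equal to $\epsilon$ or $-\epsilon$ with probability $p/2$ each, and zero otherwise. Let $\bar P$ be the resulting law of one stream, and let $\bar{\mathbf P}=\bar P^{\otimes k}$. Since $\gamma\to\infty$, we have $\Delta\in\mathcal A$ with probability $1-o(1)$. Hence, for integers $T\ge0$,

$$\mathcal T(\tau)\ge(T+1)\big(\bar{\mathbf P}(\tau>T)-o(1)\big).\tag{2}$$

For the upper bounds, note that $\mathbb E_\epsilon[(L_t^\epsilon)^{-1/2}]=\big((\sqrt{1+\epsilon}+\sqrt{1-\epsilon})/2\big)^t\le e^{-t\epsilon^2/8}$. By (1), Markov's inequality and sign symmetry,

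$$P_{\pm\epsilon}(W_t^{\mathsf{ons}}<w)\le4t\sqrt w\,e^{-t\epsilon^2/8}.\tag{3}$$

Finally, for $s>0$ and $\theta\in[0,1)$, define

$$\Lambda_s(\theta)=2\psi(\theta)+\frac{\theta s}{2(1-\theta)}.$$

### A.1 Proof of Theorem 4.1

Write $u=\kappa-\omega$ and $v=\sigma-\omega$.

**Lower bound.** Fix $0<s<r(u,v)$. By the definition of $r$, some $\theta_1\in(0,1)$ satisfies $\Lambda_s(\theta_1)<\theta_1u-v$. Choose $\eta\in(0,2)$ with $2\sigma-\kappa-4+2\eta<\omega$, and set

$$m=\lceil\epsilon^{-\eta}\rceil,\qquad t_0=\lceil\epsilon^{-2}\rceil,\qquad T=\lfloor sn/\epsilon^2\rfloor,\qquad K=k/\ell=e^{(u+o(1))n}.$$

Lemma B.1 gives $\bar{\mathbf P}(\tau\le m)\le\alpha+o(1)$.

For later times, let $Y=\max_{m\le t\le T}W_t$. We claim that

$$\beta:=K\,\mathbb E_{\bar P}\ln(1+Y/K)\to0 .$$

Fix $\theta\in(0,1)$, and let $|\delta|\le\epsilon$ and $m\le t_1\le t_2$. Lemma B.4 and Ville's inequality give, for all $w>0$,

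$$P_\delta\Big(\max_{t_1\le t\le t_2}W_t\ge w\Big)\le w^{-\theta}e^{t_2D_\theta(\delta)}\,t_1^{\psi(\theta)+o(1)},$$

where the $o(1)$ does not depend on $w$. Integrating against $K\,dw/(K+w)$ yields

$$K\,\mathbb E_\delta\ln\Big(1+\frac1K\max_{t_1\le t\le t_2}W_t\Big)\le CK^{1-\theta}e^{t_2D_\theta(\delta)}\,t_1^{\psi(\theta)+o(1)}.\tag{4}$$

Since $\psi(1)=-1/2$, some $\theta_2\in(0,1)$ satisfies $(1-\theta_2)u+\eta\psi(\theta_2)<0$. Apply (4) with $\theta_2$ to a null stream on $[m,T]$, and to a non-null stream on $[m,t_0]$. In both cases $t_2D_{\theta_2}(\delta)=\mathcal O(1)$, so both contributions to $\beta$ tend to zero.

The remaining contribution comes from a non-null stream on $[t_0,T]$, and it has prior weight $p=e^{(v-u+o(1))n}$. By (4) with $\theta_1$, it is at most

$$\exp\big\{n\big(v-u+(1-\theta_1)u+\Lambda_s(\theta_1)+o(1)\big)\big\}\to0 .$$

This proves the claim.

Let $Y_i$ be the value of $Y$ on stream $i$. If $m\le\tau\le T$, monotonicity gives $(Y_1,\dots,Y_k)\in\bigcup_t\mathcal R_t$. Lemma B.2 with $z=\ell\sqrt\beta$ therefore gives

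$$\bar{\mathbf P}(m\le\tau\le T)\le\alpha^{1-\sqrt\beta}+\sqrt\beta=\alpha+o(1).$$

Thus $\bar{\mathbf P}(\tau>T)\ge1-2\alpha-o(1)$. Apply (2) and let $s\uparrow r(u,v)$.

**Upper bound.** Fix $s>r(u,v)$. Put $T=\lceil sn/\epsilon^2\rceil$, $\Lambda=\Lambda_s$ and $X=n^{-1}\ln W_T$. By Lemma B.4,

$$n^{-1}\ln\mathbb E_\epsilon[e^{n\theta X}]\to\Lambda(\theta)\qquad\text{for every }\theta\in(0,1).$$

The function $\Lambda$ is smooth and strictly convex on $[0,1)$, and it diverges at $1$. By the choice of $s$, we have $\theta u-\Lambda(\theta)<v$ throughout $[0,1)$.

Let $\theta_0$ maximize $\theta u-\Lambda(\theta)$, and put $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. Whether $\theta_0$ is zero or positive, we have $\Lambda'(\theta_0)\ge u$ and $I(\theta_0)=\theta_0u-\Lambda(\theta_0)<v$. Taking $\theta$ slightly larger than $\theta_0$, we find $\zeta>0$ with

$$\Lambda'(\theta)>u+2\zeta,\qquad I(\theta)<v-3\zeta .$$

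We now use the standard tilting argument [6]. Let $\tilde P$ have density proportional to $e^{n\theta X}$ with respect to $P_\epsilon$. For small fixed $h>0$, Markov's inequality gives

$$\tilde P\big(\pm(X-\Lambda'(\theta))>\zeta\big)\le\exp\big\{n\big(\Lambda(\theta\pm h)-\Lambda(\theta)\mp h\Lambda'(\theta)-h\zeta+o(1)\big)\big\}\to0 .$$

Set $w=e^{(u+\zeta)n}$. Undoing the tilt on the event $\{|X-\Lambda'(\theta)|\le\zeta\}$ gives

$$P_{\pm\epsilon}(W_T\ge w)\ge e^{-n(I(\theta)+\zeta+o(1))}\ge e^{-n(v-\zeta)} .$$

Let $N_t$ count the streams with $W_{i,t}\ge w$. Under every $\Delta\in\mathcal A$, the count $N_T$ stochastically dominates a binomial variable with mean $\gamma e^{-n(v-\zeta)}=\ell e^{(\zeta+o(1))n}$. Hence $N_T\ge5\ell$ with probability $1-o(1)$, uniformly over $\mathcal A$.

For $q=\ell/k$ we have $q\to0$ and $qw\to\infty$. Whenever $N_t\ge5\ell$, it follows that

$$\ln W_t^{(q)}\ge N_t\ln2-2kq\ge(5\ln2-2)\ell>\ell .$$

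If $\ell=o(n)$, then $w\ge2k/\alpha$, so the Bonferroni, average and balanced tests also reject on this event. Each test in part (b) therefore has $P_\Delta(\tau>T)=o(1)$.

It remains to bound the tail of $\tau$. Fix $\gamma$ non-null streams. Since $\gamma/2\ge5\ell$, the event $\{\tau>t\}$ requires more than half of them to have $W_{i,t}<w$. By (3) and Markov's inequality,

$$P_\Delta(\tau>t)\le8t\sqrt w\,e^{-t\epsilon^2/8}.$$

For a sufficiently large constant $B$, these bounds sum to $o(1)$ over $t\ge Bn/\epsilon^2$. Consequently

$$\mathbb E_\Delta[\tau]\le T+\frac{Bn}{\epsilon^2}P_\Delta(\tau>T)+o(1)=(s+o(1))\frac n{\epsilon^2}.$$

Let $s\downarrow r(u,v)$.

**Rejection at time two.** On $\pm1$ data, ONS has $\lambda_2=Z_1/2$, so $W_{i,2}=1+Z_{i,1}Z_{i,2}/2$. Thus $\mathbb E[W_{i,2}-1]=\Delta_i^2/2$ and $(W_{i,2}-1)^2=1/4$. Lemma B.3 with $b=2$ gives

$$P_\Delta(\tau>2)\le\exp\Big(\ell-\frac{q\gamma\epsilon^2}2+\frac{q^2k}2\Big)=\exp\Big(\ell-\frac{\gamma^2\epsilon^4}{8k}\Big)\to0 .\qquad\blacksquare$$

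### A.2 Proof of Proposition 4.2

Fix $0<s<r^{\mathsf{prod}}$, and define $m$, $t_0$ and $T$ as in the lower bound of Appendix A.1. Again $\bar{\mathbf P}(\tau\le m)\le\alpha+o(1)$.

Since $\Lambda_s'(0)=2\psi'(0)+s/2<0$, some $\theta\in(0,1)$ has $\Lambda_s(\theta)<0$. By Lemma B.4, the moment $\mathbb E_{\pm\epsilon}[W_t^\theta]$ is at most $Cm^{\psi(\theta)+o(1)}$ on $[m,t_0]$, and at most $e^{n(\Lambda_s(\theta)+o(1))}$ on $[t_0,T]$. It is therefore at most $1/e$ throughout $[m,T]$. Independence, Markov's inequality and a union bound give

$$\bar{\mathbf P}\big(\exists t\in[m,T]:W_t^{\mathsf{prod}}\ge1\big)\le Te^{-k}\to0 .$$

If the balanced test rejects while the product is below one, then some $W_{i,t}\ge1/\alpha$. On $[m,T]$ this has probability at most $kT\alpha^\theta$, which vanishes when $\ell/n\to\infty$. Both lower bounds now follow from (2) as $s\uparrow r^{\mathsf{prod}}$.

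Finally, convexity gives $\psi(\theta)\ge\theta\psi'(0)$. Hence

$$r(u,u)\le\sup_{0<\theta<1}\Big\{(1-\theta)r^{\mathsf{prod}}-\frac{2u(1-\theta)^2}\theta\Big\}<r^{\mathsf{prod}}.\qquad\blacksquare$$

### A.3 Proof of Theorem 4.3

It suffices to treat small $\zeta$. Since $2\sigma-\kappa<4$, the time $T_\rho$ grows as a positive power of $1/\epsilon$.

**Lower bound.** Let $T=\lfloor\epsilon^\zeta T_\rho\rfloor$, so that $T\epsilon^2\le\epsilon^\zeta$. By (2), it is enough to prove $\bar{\mathbf P}(\tau\le T)\le2\alpha+o(1)$. If $\rho\le1/2$, then $\gamma^2T^2\epsilon^4/k\le\epsilon^{2\zeta}$, and Lemma B.1 proves this for every sequential test.

Suppose that $\rho>1/2$. We first find a rare event that carries part of the expected wealth. Put $J=\frac34\ln\frac32+\frac14\ln\frac12>0$. Let $m$ be the least multiple of $4$ with $e^{-Jm}\le1/(kn)$, so that $Jm=\ln k+o(n)$. Let $F=\{S_m=m/2\}$.

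On $F$ we have $L_m^{1/2}=e^{Jm}$, where $L^{1/2}$ is the wealth of the constant bet $1/2$. Also $P_{1/2}(F)\ge1/(m+1)$, because $m/2$ is the most likely value of $S_m$ under $P_{1/2}$. Therefore

$$\frac{e^{-Jm}}{m+1}\le P_0(F)\le e^{-Jm},\qquad\bar P(F)\le(1+\epsilon)^mP_0(F)=o(1/k).$$

Efficiency of the bettor now gives

$$d:=\mathbb E_0[W_m\mathbf 1_F]\ge\frac{e^{-(1-\rho)Jm-\mathrm{Reg}(m)}}{m+1}=k^{\rho-1}\epsilon^{o(1)}.$$

Next we bound the likelihood ratio of $\bar P$ to $P_0$, which is

$$\bar L_t=1-p+p(1-\epsilon^2)^{t/2}\cosh(S_t\operatorname{artanh}\epsilon).$$

Let $G=\{\max_{t\le T}|S_t|\le n\sqrt T\}$. Since $T\epsilon\le\sqrt T$, Hoeffding's maximal inequality gives $\bar P(G^c)\le2e^{-(n-1)^2/2}=o(1/k)$. On $G$, the argument of $\cosh$ has absolute value at most $2\epsilon n\sqrt T=o(1)$. Hence $\bar L_t\le1+h$ on $G$ for all $t\le T$, where

$$h=4p\epsilon^2n^2T\le8n^2\epsilon^\zeta k^{\rho-1}\le d .$$

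Define

$$M_t=(1+h)\,\mathbf 1_{F^c}\,W_t/\bar L_t\quad\text{for }t\ge m,\qquad M_t=M_m\quad\text{for }t<m.$$

Since $W$ is a $P_0$-martingale, $M$ is a $\bar P$-martingale for the filtration that reveals $\max\{t,m\}$ observations at time $t$. Its mean is $(1+h)(1-d)\le1$. The $k$ copies of $M$ are thus independent test martingales under $\bar{\mathbf P}$.

With probability $1-o(1)$, the event $F^c\cap G$ holds in every stream. In that case $M_{i,t}\ge W_{i,t}$ for all $i$ and all $t\in[m,T]$. Definition 2.1 gives $\bar{\mathbf P}(m\le\tau\le T)\le\alpha+o(1)$. Since $m=\mathcal O(n)$, Lemma B.1 also gives $\bar{\mathbf P}(\tau\le m)\le\alpha+o(1)$. This proves part (a).

**Upper bound.** Efficiency for one value of $\rho$ implies efficiency for all smaller values, so assume that $\rho\ge1/2$. If $\sigma\le\rho\kappa$, then $T_\rho=\epsilon^{-2+o(1)}$, and ONS suffices by Theorem 4.1(b).

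Otherwise $\rho<1$ and $T_\rho=k^\rho/(\gamma\epsilon^2)$. For small $\zeta$, the time $T=\lceil\epsilon^{-\zeta}T_\rho\rceil$ satisfies $4\le T\le\epsilon^{-2}$. For $j\ge0$, let $\nu_j$ be the first $t\ge0$ with $W_t^{\mathsf{ons}}\ge2^j$, and let $\pi_j=(1-2^{\rho-1})2^{(\rho-1)j}$. With $\lambda=2/\sqrt T$, define

$$X_t=\sum_{j\ge0}\pi_jW^{\mathsf{ons}}_{t\wedge\nu_j},\qquad X'_t=\frac{L_t^\lambda+L_t^{-\lambda}}2,\qquad W_t=\frac{X_t+X_t'}2 .$$

This mixture is the wealth of a bettor, whose bet is the wealth-weighted average of the component bets.

*Efficiency.* Let $W_t^*=\max_{0\le t'\le t}W_{t'}^{\mathsf{ons}}$. The term $j=\lfloor\log_2W_t^*\rfloor$ shows that $X_t\ge\pi_0(W_t^*)^\rho/2$. By (1), the bettor is $\rho$-efficient with $\mathrm{Reg}(t)=2\ln(4t)+\ln(4/\pi_0)$.

*Moments.* We also have $X_t\le\sum_j\pi_j\min\{2^{j+1},W_t^*\}\le C(W_t^*)^\rho$. By Ville's inequality, $X_T$ has bounded $P_0$-moments of every order below $1/\rho$. All positive $P_0$-moments of $L_T^{\pm\lambda}$ and $L_T^{\pm\epsilon}$ are bounded, because $\mathbb E_0[(L_T^\delta)^a]\le e^{a^2T\delta^2/2}$ for $a>0$. Hölder's inequality then gives, for each fixed $b\in(1,1/\rho)$,

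$$\mathbb E_\delta|W_T-1|^b\le C\qquad\text{for }|\delta|\le\epsilon .$$

*Means.* Under $P_0$ the mean of $W_T$ is one. Since $X_T$ is invariant under a change of sign,

$$\mathbb E_{\pm\epsilon}[X_T]=\mathbb E_0\Big[X_T\frac{L_T^\epsilon+L_T^{-\epsilon}}2\Big]\ge(1-\epsilon^2)^{T/2}\ge1-\frac{T\epsilon^2}2 .$$

The binomial theorem gives $\mathbb E_{\pm\epsilon}[X_T']\ge1+\binom T2\lambda^2\epsilon^2=1+2(T-1)\epsilon^2$. Hence $\mathbb E_{\pm\epsilon}[W_T]\ge1+T\epsilon^2/2$.

*The rule.* Choose $b\in(1,1/\rho)$ with $\kappa(1/b-\rho)<\zeta/2$, and set $q=k^{-1/b}$. Reject when either $W_t^{(q)}$ or $W_t^{\mathsf{bonf}}$ reaches $2/\alpha$. This is a level-$\alpha$ merging rule. Since $q\gamma T\epsilon^2\ge\epsilon^{-\zeta/2}$ and $kq^b=1$, Lemma B.3 gives

$$P_\Delta(\tau>T)\le\exp\big(\ell+C-\epsilon^{-\zeta/2}/2\big),$$

which is smaller than every power of $\epsilon$.

The Bonferroni part rejects once some ONS wealth reaches $(Ck/\alpha)^{1/\rho}$. The logarithm of this threshold is $\epsilon^{-o(1)}$, so (3) gives $\sum_{t\ge\epsilon^{-3}}P_\Delta(\tau>t)=o(1)$. It follows that $\mathcal T(\tau)\le T+o(1)$. $\blacksquare$

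## B Useful Lemmas and Inequalities

The first lemma is the usual second-moment argument for sparse mixtures [1, 10].

**Lemma B.1 (Early rejection).** *Let $\tau$ be any level-$\alpha$ sequential test. If $t\epsilon^2\le1$ and $\gamma^2t^2\epsilon^4/k=o(\ell)$, then $\bar{\mathbf P}(\tau\le t)\le\alpha+o(1)$.*

*Proof.* We have $\mathbb E_0[L_t^\delta L_t^{\delta'}]=(1+\delta\delta')^t$. On the first $t$ observations of one stream, this gives

$$\chi^2(\bar P\,\|\,P_0)=p^2\Big(\frac{(1+\epsilon^2)^t+(1-\epsilon^2)^t}2-1\Big)\le p^2\big(\cosh(t\epsilon^2)-1\big)\le p^2t^2\epsilon^4 .$$

The relative entropy for all $k$ streams is thus at most $kp^2t^2\epsilon^4=o(\ell)$.

Suppose that $\bar{\mathbf P}(\tau\le t)\ge\alpha+\zeta$ along a subsequence, for some fixed $\zeta>0$. This event has null probability at most $\alpha$. By Pinsker's inequality and data processing, the relative entropy is at least $\max\{2\zeta^2,\zeta\ell-\ln2\}$. That quantity is not $o(\ell)$, a contradiction. $\blacksquare$

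**Lemma B.2 (Thinning).** *Let $Y_1,\dots,Y_k\ge0$ be i.i.d., and suppose that $\beta=K\,\mathbb E\ln(1+Y_1/K)\le1$ for some $K>0$. For every level-$\alpha$ merging rule and every $z>0$,*

$$P\Big((Y_1,\dots,Y_k)\in\bigcup_t\mathcal R_t\Big)\le\alpha e^z+\frac{k\beta}{Kz}.$$

*Proof.* Independently for each $i$, keep $Y_i$ with probability $K/(K+Y_i)$ and otherwise replace it by zero. The resulting variables are independent, with means $\mathbb E[KY_i/(K+Y_i)]\le\beta\le1$. Regarded as processes that are constant in time, they are test martingales.

Given the $Y_i$, all are kept with probability $e^{-\Sigma}$, where $\Sigma=\sum_i\ln(1+Y_i/K)$. Let $E$ be the event in the statement. Validity of the rule gives

$$\alpha\ge\mathbb E[\mathbf 1_Ee^{-\Sigma}]\ge e^{-z}P(E,\ \Sigma\le z).$$

Markov's inequality gives $P(\Sigma>z)\le k\beta/(Kz)$. $\blacksquare$

**Lemma B.3 (Tempered products).** *Let $W_1,\dots,W_k\ge0$ be independent, with finite moments of order $b\in[1,2]$. For $0\le q\le1/2$ and $w>0$,*

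$$P\Big(\prod_i(1-q+qW_i)<w\Big)\le w\exp\Big(-q\sum_i\mathbb E[W_i-1]+2q^b\sum_i\mathbb E|W_i-1|^b\Big).$$

*Proof.* For $z\ge-1/2$ we have $(1+z)^{-1}=1-z+z^2/(1+z)\le1-z+2|z|^b$. Take $z=q(W_i-1)$, and apply Markov's inequality to the reciprocal of the product. $\blacksquare$

**Lemma B.4 (Fractional moments of ONS).** *Fix $\theta\in(0,1)$, and let $W$ be the ONS wealth. There is a nonnegative function*

$$D_\theta(\delta)=\frac{\theta\delta^2}{2(1-\theta)}+\mathcal O(\delta^4)$$

*such that $W_t^\theta e^{-tD_\theta(\delta)}$ is a $P_\delta$-supermartingale. As $T\to\infty$, uniformly for $\delta$ in a neighborhood of zero,*

$$\mathbb E_\delta\big[W_T^\theta e^{-TD_\theta(\delta)}\big]=T^{\psi(\theta)+o(1)} .$$

*Proof.* We change measure to remove the drift, and then compare the moment with a supermartingale and a submartingale.

**Change of measure.** Define $\mu$ by $(1-\theta)\operatorname{artanh}\mu=\operatorname{artanh}\delta$. Since $L_t^\delta=(1-\delta^2)^{t/2}e^{S_t\operatorname{artanh}\delta}$, we have

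$$L_t^\delta=(L_t^\mu)^{1-\theta}e^{tD_\theta(\delta)},\qquad D_\theta(\delta):=\tfrac12\ln(1-\delta^2)-\tfrac{1-\theta}2\ln(1-\mu^2).$$

This function has the stated expansion. It is nonnegative because $e^{-D_\theta(\delta)}=\mathbb E_0[(1+\mu Z_1)^{1-\theta}]\le1$.

Put $U_t=W_t/L_t^\mu$, which is a $P_\mu$-martingale with mean one. Then $U^\theta$ is a $P_\mu$-supermartingale, and

$$W_t^\theta e^{-tD_\theta(\delta)}L_t^\delta=U_t^\theta L_t^\mu .$$

This proves the supermartingale claim. It remains to show that $\mathbb E_\mu[U_T^\theta]=T^{\psi(\theta)+o(1)}$, uniformly for $|\mu|\le1/4$. From now on, all expectations are under $P_\mu$, and $\mathbb E_{t-1}$ conditions on the first $t-1$ observations. All constants are uniform in $\mu$. We call a quantity *negligible* if it is smaller than every power of $1/T$.

**Pathwise relations.** Since $2/3\le|g_t|\le2$, we have $1+4t/9\le H_t\le1+4t$. Let $G_t=\sum_{j\le t}g_j^2/H_j$. The inequalities

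$$0\le\ln\frac{H_j}{H_{j-1}}-\frac{g_j^2}{H_j}\le4\Big(\frac1{H_{j-1}}-\frac1{H_j}\Big)$$

show that $G_t=\ln t+\mathcal O(1)$ on every path. Define

$$x_t=\lambda_t-\mu,\qquad y_t=x_tg_t,\qquad\xi_t=y_t^2+2cy_t,\qquad V_t=H_tx_{t+1}^2 .$$

Then $1-y_t=(1+\mu Z_t)/(1+\lambda_tZ_t)\in[1/2,5/2]$ and $U_t/U_{t-1}=(1-y_t)^{-1}$. The martingale property of $U$ gives

$$\mathbb E_{t-1}[y_t]=-\mathbb E_{t-1}\Big[\frac{y_t^2}{1-y_t}\Big].\tag{5}$$

Projection does not increase the distance to $\mu$, so

$$V_t\le V_{t-1}+\xi_t+c^2(G_t-G_{t-1}),\tag{6}$$

with equality when the projection is inactive.

The function $-\ln(1-y)-y-y^2/(2c)$ vanishes at $-2$ and $0$, and its derivative has the sign of $y(y+c-1)$. It is therefore nonnegative on $[-2,1)$. Summing this inequality over time and using (6) gives

$$U_t\ge C^{-1}t^{-c/2}e^{V_t/(2c)}.\tag{7}$$

**Localization.** By (5), $\mathbb E_{t-1}[\xi_t]\le(1-4c/5)\,\mathbb E_{t-1}[y_t^2]\le-\frac12\mathbb E_{t-1}[y_t^2]$. Also $|\xi_t|\le5|y_t|$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E_{t-1}[e^{\xi_t/50}]\le1$. With (6), this gives $\mathbb E[e^{V_t/50}]\le Ct$.

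Fix $\zeta\in(0,1/2)$ and $x_0\in(0,1/8)$. Let $m=\lceil T^\zeta\rceil$, and define the stopping time

$$\nu=\min\{t\ge m:|x_{t+1}|>x_0\}.$$

If $\nu\le T$, then $V_\nu\ge4mx_0^2/9$. Markov's inequality and a union bound show that $P_\mu(\nu\le T)$ is negligible.

**The comparison process.** For $a\in(0,\theta/(2c))$, set

$$Q_t=U_t^\theta\exp(-aV_t+ac^2G_t).$$

For large $T$ and $m<t\le\nu$, the projection is inactive and $|y_t|\le2x_0$. Hence $Q_t/Q_{t-1}=(1-y_t)^{-\theta}e^{-a\xi_t}$. With $b=\theta-2ac$, this ratio equals

$$1+by_t+\big(\theta/2-a+b^2/2\big)y_t^2+\mathcal O(|y_t|^3).$$

By (5), its conditional mean is $1+(f(a)+\mathcal O(x_0))\,\mathbb E_{t-1}[y_t^2]$, where

$$f(a)=\frac\theta2-a+\frac{b^2}2-b=2c^2a^2+\big(2c(1-\theta)-1\big)a-\frac{\theta(1-\theta)}2 .$$

We have $f(0)<0<f(\theta/(2c))$, and the positive root of $f$ is $a^*=-\psi(\theta)/c^2$. Given $a\ne a^*$, choose $x_0$ so small that the error term does not change the sign of $f(a)$. Then $(Q_{t\wedge\nu})_{t\ge m}$ is a submartingale if $a>a^*$, and a supermartingale if $a<a^*$.

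**Lower bound on the moment.** Take $a\in(a^*,\theta/(2c))$. By (7), $Q_m\ge C^{-1}m^{-c/2}$. Since $\mathbb E[U_{T\wedge\nu}^\theta]\le1$, we have

$$\mathbb E[Q_\nu;\ \nu\le T]\le CT^{ac^2}e^{-4amx_0^2/9},$$

which is negligible. For large $T$, the submartingale property therefore gives

$$C^{-1}m^{-c/2}\le\mathbb E[Q_T;\ \nu>T]\le CT^{ac^2}\,\mathbb E[U_T^\theta].$$

Letting $T\to\infty$, then $\zeta\downarrow0$ and $a\downarrow a^*$, proves $\mathbb E[U_T^\theta]\ge T^{\psi(\theta)-o(1)}$.

**Upper bound on the moment.** Take $a\in(0,a^*)$. Let $\nu'$ be the first integer $t\in[T^{1-\zeta},T)$ with $V_t\le\zeta\ln T$, and put $\nu'=\infty$ if there is none. We bound $\mathbb E[U_T^\theta]$ on three events that cover the sample space.

The first event is $\{\nu\le T\}$. Hölder's inequality bounds its contribution by $P_\mu(\nu\le T)^{1-\theta}$, which is negligible.

The second event is $\{\nu'=\infty\}$. The ratio $U_t/U_{t-1}$ lies in $[2/5,2]$, has conditional mean one, and differs from one by at least $4|x_t|/5$. Strong concavity of $w\mapsto w^\theta$ on this interval gives

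$$\mathbb E_{t-1}\big[(U_t/U_{t-1})^\theta\big]\le e^{-c_\theta x_t^2}$$

for some $c_\theta>0$. Hence $\mathbb E[U_T^\theta\exp(c_\theta\sum_{t\le T}x_t^2)]\le1$. On $\{\nu'=\infty\}$ we have, for large $T$,

$$\sum_{t\le T}x_t^2\ge\zeta\ln T\sum_{T^{1-\zeta}\le t<T}\frac1{5t}\ge\frac{\zeta^2\ln^2T}6 .$$

This contribution is therefore negligible too.

The third event is $E=\{\nu'<\infty,\ \nu'\le\nu\}$, which is determined at time $\nu'$. Applying optional stopping first to $U^\theta$ and then to $Q$ gives

$$\mathbb E[U_T^\theta;E]\le\mathbb E[U_{\nu'}^\theta;E]\le CT^{a\zeta-(1-\zeta)ac^2}\,\mathbb E[Q_{\nu'};E]\le CT^{a\zeta-(1-\zeta)ac^2}\,\mathbb E[Q_m].$$

Finally, $\mathbb E[Q_m]\le Cm^{ac^2}$. Letting $T\to\infty$, then $\zeta\downarrow0$ and $a\uparrow a^*$, proves $\mathbb E[U_T^\theta]\le T^{\psi(\theta)+o(1)}$. $\blacksquare$
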